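# A Rao-Blackwell theorem for all convex losses in deterministic sweep Gibbs sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rao-Blackwellization of Gibbs sampler output is named after a theorem about every convex loss, but the available guarantees for a single dependent run concern variances. We prove the full theorem for a class of deterministic sweeps. The Rao-Blackwellized average is shown to be the conditional expectation of the empirical average from a second, coupled run of the same sampler. Its risk is therefore no greater under any convex loss, at every run length and from every starting state. The class includes Gaussian data augmentation for any log-concave target, the Albert-Chib probit sampler, and conditional autoregressive models with log-concave likelihoods, however slowly these mix. For Gaussian data augmentation of smooth targets, the coupling property characterizes log-concavity. For arbitrary two-component samplers in equilibrium, we show that conditioning increases $L^p$ errors by at most a factor depending only on $p$, although it can reduce the large deviation rate by an arbitrarily large factor.

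## 1 Introduction

A deterministic sweep Gibbs sampler explores a distribution $\pi$ by redrawing the components of the state, in a fixed order, from their full conditional distributions. Suppose $g$ is a function of one component. Let $U_n$ be the value drawn for that component in sweep $n$, and let $\nu_n$ be the full conditional distribution from which it was drawn. The mean of $g$ under $\pi$ can be estimated by either of the averages

$$S_N/N=N^{-1}\sum_{n=1}^N g(U_n),\qquad R_N/N=N^{-1}\sum_{n=1}^N\int g\,d\nu_n. \tag{1}$$

The second is the Rao-Blackwellized average of Gelfand and Smith (1990). When the terms come from independent replications, $R_N$ is a conditional expectation of $S_N$. The classical Rao-Blackwell theorem then says that $R_N$ is at least as good under every convex loss. In a single run this argument is unavailable. Each term is conditioned on a different $\sigma$-field, and the noise integrated out of one term still drives all later terms. Indeed, conditioning in Markov chain Monte Carlo (MCMC) can increase even the variance (Geyer, 1995).

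Previous work has recovered the variance conclusion in several settings. Liu, Wong and Kong (1994) proved that $\operatorname{Var}R_N\le\operatorname{Var}S_N$ for two-component Gibbs samplers in equilibrium. McKeague and Wefelmeyer (2000) treated repeated conditioning for reversible chains. Berg, Zhu and Clayton (2019), building on the control variates of Dellaportas and Kontoyiannis (2012), proved an asymptotic variance reduction for deterministic sweeps with any number of components. The estimator of Casella and Robert (1996) for Metropolis samplers is of a different kind, since it conditions the whole sum at once. Robert and Roberts (2021) survey the area. We know of no earlier comparison of the two averages in (1) under general convex losses for a dependent run. Such a comparison is needed to control tail bounds, or the distance between an estimated distribution and its target.

In this work, we show that the classical theorem holds for an important class of sweeps. Although $R_N$ is in general not a conditional expectation of $S_N$, it is a conditional expectation of a random variable with the same distribution as $S_N$. For two components, it is enough that $\pi$ be a Gaussian factor, possibly improper, multiplied by a log-concave function of each component. For more components we need one matrix inequality, which is also necessary when $\pi$ is Gaussian. We assume no drift condition, spectral gap or stationarity.

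We also study what happens outside this class. For Gaussian data augmentation, the property holds at all noise levels exactly when the target is log-concave. Without any structural assumption, a two-component sampler in equilibrium satisfies the $L^p$ comparison up to a constant, but the comparison of large deviations can fail badly. A separate argument gives the full property for Ising models at high temperature.

The main proof uses a Gaussian interpolation in the tradition of Slepian (1962) and Kahane (1986), arranged so that noise is integrated out of all terms simultaneously. Non-Gaussian conditionals are decomposed into small Gaussian steps along the process of Föllmer (1985). The contractivity of that process under log-concavity is known, and was used for other purposes by Chen et al. (2022) and Mikulincer and Shenfeld (2024).

Section 2 sets up notation, and Section 3 contains the assumptions and main results. Section 4 compares them with earlier variance results. Sections 5 and 6 give examples and a discussion. Proofs are in the appendices.

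## 2 Gibbs sampling basics and notation

### 2.1 $K$-component samplers

The state is $x=(x_1,\dots,x_K)$, with $K\ge2$. The chain starts from $X_0$, whose law is arbitrary unless stated otherwise. Update $t\ge1$ redraws component $k(t)$, where $k(t)\equiv t\pmod K$, and produces the state $X_t$.

We write $Z_t$ for the newly drawn value, and $\mu_t$ for the full conditional distribution from which it is drawn. Thus $\mu_t$ is a random probability measure determined by $X_{t-1}$. A run of length $M$ is the vector $Z=(Z_1,\dots,Z_M)$.

We abbreviate $\int g\,d\mu$ to $\mu g$. The Euclidean norm is $|\cdot|$, the operator norm of a matrix is $\|\cdot\|$, and the $L^p$ norm is $\|\cdot\|_p$.

### 2.2 Rao-Blackwellization by coupling

**Definition 1.** A run has the *Rao-Blackwell property* if, on an extension of the probability space, there is a vector $Z'=(Z'_1,\dots,Z'_M)$ with the same law as $Z$ such that

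$$P(Z'_t\in\cdot\mid X_0,Z)=\mu_t,\qquad t=1,\dots,M. \tag{2}$$

The conditioning in (2) is on the entire original run, so the same $\sigma$-field serves for every $t$. Each requirement is easy to meet alone. Taking $Z'=Z$ gives the correct law, and drawing the $Z'_t$ independently from the $\mu_t$ gives (2). The definition asks for both together. The run $Z'$ is used only in proofs and is never simulated.

## 3 Assumptions and risk reduction results

### 3.1 Assumptions

Let $x_k\in\mathbb R^{d_k}$. We consider continuous auto-models in the sense of Besag (1974), allowing vector-valued components.

**(A.1)** (Log-concave factors) The target has density

$$\pi(x)\propto\exp(-x^TQx/2)\prod_{k=1}^Kf_k(x_k), \tag{3}$$

where $Q$ is symmetric with positive definite diagonal blocks $Q_{kk}$, and each $f_k:\mathbb R^{d_k}\to[0,\infty)$ is log-concave.

The $f_k$ need not be smooth or integrable. In particular, they may be indicators of convex sets. Define the block matrix $A$ by $A_{kk}=0$ and $A_{kj}=-Q_{kk}^{-1/2}Q_{kj}Q_{jj}^{-1/2}$ for $j\ne k$. Let $L$ be its block lower triangular part, so that $A=L+L^T$.

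**(A.2)** (Nonexpansive sweep) We have $\gamma:=\max_{\omega\in[0,2\pi]}\|L+e^{i\omega}L^T\|\le1$.

Either of the following conditions implies (A.2).

- **(A.2-1)** $K=2$ and $Q$ is positive semidefinite.
- **(A.2-2)** The components are scalars and $\sum_{j\ne k}|Q_{kj}|\le Q_{kk}$ for each $k$.

For $K=2$ we have $\gamma=\|A_{12}\|$, which is at most one exactly when $Q$ is positive semidefinite. Under (A.2-2), $\gamma$ is at most the norm of the symmetric matrix $(|A_{kj}|)$. That matrix is similar to a substochastic matrix, so its norm is at most one.

### 3.2 Results

**Theorem 1.** *Assume (A.1) and (A.2). For every initial law and every $M$, the deterministic sweep Gibbs sampler has the Rao-Blackwell property.*

The proof is in Appendix B. The statistical consequences follow from Jensen's inequality.

**Corollary 1.** *Suppose a run has the Rao-Blackwell property.*

*(a) For vector-valued functions $g_t$ with $E|g_t(Z_t)|<\infty$ and any convex $\Phi$,*

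$$E\,\Phi(\mu_1g_1,\dots,\mu_Mg_M)\le E\,\Phi\{g_1(Z_1),\dots,g_M(Z_M)\}. \tag{4}$$

*In particular, $E\,\phi(R_N/N-\pi g)\le E\,\phi(S_N/N-\pi g)$ for every convex loss $\phi$.*

*(b) Let $D(\nu)=\sup_j(\nu g_j-c_j)$, for countably many bounded measurable functions $g_j$ and constants $c_j$. Then*

$$E\,D\Big(N^{-1}\sum_{n=1}^N\nu_n\Big)\le E\,D\Big(N^{-1}\sum_{n=1}^N\delta_{U_n}\Big).$$

Part (a) allows burn-in, thinning, arbitrary weights, and integrands of the form $\sum_kg_k(x_k)$. It applies to the largest error over a range of sample sizes. With exponential losses, it shows that every Chernoff bound for $S_N$ is valid for $R_N$.

Part (b) concerns estimation of a whole marginal distribution. The discrepancy $D$ can be the Kolmogorov distance to that marginal, or the $p$th power of the $p$-Wasserstein distance. For each of these, the mixture of full conditionals is at least as accurate on average as the empirical distribution.

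For two components, conditioning can be repeated, and the integrand may then depend on the whole state.

**Corollary 2.** *Suppose $K=2$ and the run has the Rao-Blackwell property. Let $g$ be a bounded measurable function of the state, and let $1\le j<M$. For every convex $\phi$,*

$$E\,\phi\Big[\sum_{t=j+1}^ME\{g(X_t)\mid X_{t-j-1}\}\Big]\le E\,\phi\Big[\sum_{t=j+1}^ME\{g(X_t)\mid X_{t-j}\}\Big].$$

### 3.3 Necessity of the assumptions

Given a density $p$ on $\mathbb R^d$ and $h>0$, *Gaussian data augmentation* is the two-component Gibbs sampler for

$$\pi(x,y)\propto p(x)\exp\{-|x-y|^2/(2h)\}.$$

It is also called the proximal sampler (Lee, Shen and Tian, 2021). If $p$ is log-concave, then (A.1) and (A.2-1) hold for every $h$.

**Theorem 2.**

*(a) Let $\pi$ be Gaussian with precision matrix $Q$. The Rao-Blackwell property holds for all run lengths and starting states if and only if $\gamma\le1$.*

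*(b) Let $p\propto e^{-V}$, where $V$ has bounded continuous second derivatives. Gaussian data augmentation has the Rao-Blackwell property for all $h>0$, all run lengths and all starting states if and only if $V$ is convex.*

Part (b) is similar in spirit to the characterizations of nonnegative curvature by von Renesse and Sturm (2005). Both parts concern the full property, which covers weighted sums and arbitrary starts. We do not claim necessity for equally weighted averages in equilibrium.

## 4 Theoretical comparisons

### 4.1 Comparison to Liu, Wong and Kong (1994)

The variance inequality of Liu, Wong and Kong holds for every two-component sampler in equilibrium. The next result describes what happens to other losses in that generality.

**Theorem 3.** *Consider two-component Gibbs samplers on Polish spaces with $X_0\sim\pi$, and let $g$ be a real function of the first component.*

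*(a) For each $1<p<\infty$ there is a finite $C_p$, depending only on $p$, such that for all $\pi$, all $g\in L^p(\pi)$ and all $N$,*

$$\|R_N/N-\pi g\|_p\le C_p\|S_N/N-\pi g\|_p.$$

*(b) Any such constants satisfy $C_p\ge cp$ for $p\ge2$, where $c>0$ is an absolute constant.*

*(c) For each $0<\epsilon<1/8$ there are an ergodic sampler on four states and an indicator $g$ such that, for all $N$,*

$$P(|R_N/N-\pi g|\ge1/4)\ge\epsilon^22^{-N},\qquad P(|S_N/N-\pi g|\ge1/4)\le4^N\epsilon^{N/4-1}.$$

In (c), the large deviation rate of the Rao-Blackwellized average is at most $\log2$, while that of the empirical average tends to infinity as $\epsilon\to0$. Conditioning still reduces the variance in this example. Thus some assumption is needed for Corollary 1 even in equilibrium.

### 4.2 Comparison to control variate approaches

Berg, Zhu and Clayton (2019) place conditioning within a family of control variate estimators. Suppose $g$ is a real function of one component and is used as its own basis function. Apart from terms involving the two ends of the run, their estimator with fixed weight $C$ is

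$$\{(1-c)S_N+cR_N\}/N,\qquad c=C/K. \tag{5}$$

Their Rao-Blackwellized estimator has $c=1/K$, and the estimator $R_N/N$ has $c=1$. For $K=2$ they show that the asymptotic variance is minimized at a value $c\ge1$, which is usually larger than one.

**Proposition 1.** *Assume (A.1) and (A.2), and let $c\ge0$. The estimator (5) has risk no greater than $S_N/N$ for all convex losses, bounded integrands, run lengths and starting states if and only if $c\le1$.*

Full conditioning is therefore the largest weight that is safe under every convex loss, even though it is not the best weight for the variance.

### 4.3 Discussion

The deterministic sweep enters through one fact: during its lifetime, a drawn value is used exactly once by each other component. This is why the dependence of the conditional distributions on the whole run is controlled by $\gamma$.

Other update orders can lose the property. For the standard bivariate normal distribution with correlation $\rho$ and the order $1,2,2$, the matrix $B$ in the proof of Theorem 2(a) has norm $\sqrt2|\rho|$. That proof shows that the property fails for this order when $\rho^2>1/2$.

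## 5 Examples

### 5.1 Bivariate normal

For standard normal margins with correlation $\rho$, the draws form a Gaussian autoregression with $\mu_t=N(\rho Z_{t-1},1-\rho^2)$. Here $Z_0$ is the initial second component. In this case the coupling is explicit. Let $(W_t)$ be an independent centered Gaussian sequence with covariances $(1-\rho^2)\rho^{|s-t|}$, and put $Z'_t=\rho Z_{t-1}+W_t$. Then (2) holds. Given $Z_0$, both runs are Gaussian with means $\rho^tZ_0$ and covariances $\rho^{|s-t|}-\rho^{s+t}$.

The same example shows why each integrand in (4) is a function of the newly drawn component only, and why Corollary 2 excludes $j=0$.

**Proposition 2.** *Let $\sqrt2-1<\rho<1$, $X_0\sim\pi$, and*

$$g(x)=\{(x_1-\rho x_2)^2+(x_2-\rho x_1)^2\}/(1-\rho^2).$$

*There is a $\lambda>0$ such that, for all large $M$,*

$$E\exp\Big\{\lambda\sum_{t=0}^{M-1}g(X_t)\Big\}<\infty,\qquad E\exp\Big[\lambda\sum_{t=0}^{M-1}E\{g(X_{t+1})\mid X_t\}\Big]=\infty.$$

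The second sum is the Rao-Blackwellized sum of Berg, Zhu and Clayton. Their variance reduction for integrands depending on the whole state therefore does not extend to all convex losses.

### 5.2 Probit regression and spatial models

The probit sampler of Albert and Chib (1993), with design matrix $G$ and a centered Gaussian prior of precision $\Omega$, has target

$$\pi(\beta,z)\propto\exp(-|z-G\beta|^2/2-\beta^T\Omega\beta/2)\prod_i\mathbf 1(z_i\in I_i).$$

The half-lines $I_i$ are determined by the responses. Conditions (A.1) and (A.2-1) hold whenever the posterior is proper and $G^TG+\Omega$ is positive definite. Theorem 1 thus applies to every such data set, including those for which the sampler mixes very slowly.

In a conditional autoregressive model with fixed precision parameter, $Q$ is a positive multiple of a graph Laplacian, possibly plus a nonnegative diagonal matrix. If the graph has no isolated vertices, then $Q_{kk}>0$ and (A.2-2) holds. Poisson observations with a log link and binomial observations with a logit link give log-concave $f_k$. Theorem 1 then applies to the sitewise sweep of a proper posterior, in any order.

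### 5.3 Ising model

Let $\pi(x)\propto\exp(\eta\sum_{u\sim v}x_ux_v)$, with spins $\pm1$ on a finite graph. Take as components the sets of any partition of the vertices into independent sets. Raster and checkerboard sweeps are special cases.

**Theorem 4.** *For each $\Delta\ge1$ there is an $\eta_0(\Delta)>0$ with the following property. If the graph has maximum degree at most $\Delta$ and $|\eta|\le\eta_0(\Delta)$, then every such sweep has the Rao-Blackwell property for all initial laws and run lengths.*

The threshold does not depend on the size of the graph. The value given by our proof is small, and we have not tried to optimize it.

## 6 Conclusions and discussion

For the samplers of Theorem 1, the original justification for Rao-Blackwellization applies to a single dependent run, with no change to the estimator. For general two-component samplers in equilibrium, it remains valid up to constants for $L^p$ errors and fails for large deviations.

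The method is not confined to Gibbs updates. Lemmas 1 and 2 below give the same coupling for any chain that alternates a nonexpansive map with isotropic Gaussian noise. An example is the unadjusted Langevin algorithm with a small step size, for a convex potential with Lipschitz gradient.

Several questions remain open. We do not know the true growth rate of $C_p$, or the range of temperatures over which Theorem 4 holds. Augmentation schemes based on scale mixtures, and models with unknown variance parameters, fall outside (3).

---

# Supplementary material

We use the following published results.

**(F.1)** (Strassen, 1965.) Let $U,V$ be random elements of a compact convex metrizable subset of a locally convex space. Suppose $E\Phi(U)\le E\Phi(V)$ for every continuous convex $\Phi$. Then there is a Markov kernel $\kappa$ carrying the law of $U$ to that of $V$ such that $\kappa(u,\cdot)$ has barycenter $u$.

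**(F.2)** (Prékopa, 1973.) A convolution of log-concave functions is log-concave, when it is finite.

**(F.3)** (Gross, 1975.) If a probability measure $q$ has smooth positive density $w$ with respect to $N(m,\delta I)$, its relative entropy is at most $(\delta/2)\int|\nabla\log w|^2dq$.

**(F.4)** (Burkholder, 1966; Stein, 1970.) For a finite sequence of random variables, write $[a]_p=\|(\sum_na_n^2)^{1/2}\|_p$. For $1<p<\infty$ there is a constant $c_p$ with the following two properties. Martingale differences satisfy $c_p^{-1}[a]_p\le\|\sum_na_n\|_p\le c_p[a]_p$. For any sequence $a$ and any monotone sequence of $\sigma$-fields $\mathscr F_n$, the variables $b_n=E(a_n\mid\mathscr F_n)$ satisfy $[b]_p\le c_p[a]_p$.

## A Proofs of Lemmas

Let $\varphi_r$ be the $N(0,rI)$ density, and put $H_rg=g*\varphi_r$ and $H_0g=g$. A map is *nonexpansive* if it is 1-Lipschitz in the Euclidean norm. A map $F=(F_1,\dots,F_M)$ of a product of $M$ Euclidean spaces into itself is *admissible* if it is nonexpansive and each $F_t(z)$ depends only on $z_1,\dots,z_{t-1}$.

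Throughout this appendix, the $g_t$ are bounded, continuous and vector-valued, and $\Phi$ is smooth and convex.

**Lemma 1.** *If the $Z_t$ take values in Euclidean spaces and (4) holds for all such $g_t$ and $\Phi$, then the run has the Rao-Blackwell property.*

Proof: Compactify each Euclidean space by one point. Let $\mathscr K$ be the product over $t$ of the sets of probability measures on these spaces, with the weak topology. It is compact, convex and metrizable.

By the Hahn-Banach theorem, a continuous convex function on $\mathscr K$ is a supremum of functions $(\lambda_t)_t\mapsto c+\sum_t\lambda_tg_t$ with continuous real $g_t$. By compactness it is a uniform limit of finite maxima of such functions. A finite maximum is in turn a uniform limit of smooth convex functions of its arguments.

Hence (4) verifies the hypothesis of (F.1) for $U=(\mu_t)_t$ and $V=(\delta_{Z_t})_t$. Given $(X_0,Z)$, draw $V'$ from $\kappa(U,\cdot)$. Since $V'$ has the law of $V$, it equals $(\delta_{Z'_t})_t$ for some $Z'$ with the law of $Z$. The barycenter condition is (2). ∎

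**Lemma 2.** *Let $F$ be admissible, let $\xi$ be standard normal, and let $Z$ be defined recursively by $Z=F(Z)+\sqrt\delta\,\xi$. Then*

$$E\,\Phi\big[\big(H_\delta g_t\{F_t(Z)\}\big)_t\big]\le E\,\Phi\big[\big(g_t(Z_t)\big)_t\big].$$

Proof: By rescaling, assume $\delta=1$. Induction on $t$ shows that $\xi\mapsto Z$ is Lipschitz, so its Jacobian $J$ exists almost everywhere. Since $F_t(Z)$ depends only on $\xi_1,\dots,\xi_{t-1}$, the diagonal blocks of $J$ are identity matrices.

The identity $F(Z)=Z-\xi$ and nonexpansiveness give $|(J-I)v|\le|Jv|$ for all $v$. Expanding the squares shows that

$$J+J^T-I\ \text{ is positive semidefinite.} \tag{6}$$

Let $\zeta$ be an independent standard normal vector. For $0\le s\le1$, define

$$W(s)=Z-(1-s)\xi+\sqrt{s(1-s)}\,\zeta,\qquad u(s,w)=\big(H_{1-s}g_t(w_t)\big)_t.$$

Put $G=\Phi\circ u$ and $\Psi(s)=E\,G\{s,W(s)\}$. The function $\Psi$ is continuous on $[0,1]$, and the claim is $\Psi(0)\le\Psi(1)$.

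For $s$ in a compact subset of $(0,1)$, the derivatives of $G$ are bounded. Writing $\nabla$ for the gradient in $w$, we therefore have

$$\Psi'(s)=E\Big[\partial_sG+\nabla G\cdot\xi+\frac{1-2s}{2\sqrt{s(1-s)}}\nabla G\cdot\zeta\Big].$$

The vector $\nabla G\{s,W(s)\}$ is a bounded Lipschitz function of $(\xi,\zeta)$, so Gaussian integration by parts applies. The second term becomes $E\operatorname{tr}[\nabla^2G\{J-(1-s)I\}]$, and the third becomes $(1/2-s)E\operatorname{tr}\nabla^2G$. Thus

$$\Psi'(s)=E\big[\partial_sG+\operatorname{tr}\{\nabla^2G\,(J-I/2)\}\big]. \tag{7}$$

Let $u_\alpha$ be the scalar coordinates of $u$, and let $Du$ be its Jacobian in $w$. The chain rule and the heat equation give

$$\nabla^2G=\Gamma+\sum_\alpha(\partial_\alpha\Phi)\nabla^2u_\alpha,\qquad \partial_sG=-\frac12\sum_\alpha(\partial_\alpha\Phi)\operatorname{tr}\nabla^2u_\alpha,$$

where $\Gamma=(Du)^T(\nabla^2\Phi)Du$ is positive semidefinite.

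Each $u_\alpha$ depends on a single block $w_t$, and the corresponding diagonal block of $J$ is the identity. Hence $\operatorname{tr}\{\nabla^2u_\alpha(J-I/2)\}=\frac12\operatorname{tr}\nabla^2u_\alpha$. The two sums over $\alpha$ cancel in (7), leaving

$$\Psi'(s)=\tfrac12E\operatorname{tr}\{\Gamma(J+J^T-I)\}.$$

This is nonnegative by (6). ∎

We call a kernel $P(\theta,\cdot)$ *$(m,\delta)$-layered* if it is the law of $z^m$, where

$$z^0=\theta,\qquad z^j=\psi^j(z^{j-1})+\sqrt\delta\,\xi^j\quad(j=1,\dots,m),$$

the maps $\psi^j$ are nonexpansive, and the $\xi^j$ are independent standard normal vectors.

**Lemma 3.** *Let $\Theta$ be admissible, and let $P_1,\dots,P_M$ be $(m,\delta)$-layered kernels. If each $Z_t$ is drawn from $\mu_t=P_t\{\Theta_t(Z),\cdot\}$ given the earlier draws, then (4) holds.*

Proof: Generate $Z_t=z_t^m$ from $z_t^0=\Theta_t(Z)$, using maps $\psi_t^j$ and independent noises $\xi_t^j$. Define $g_t^m=g_t$ and $g_t^{j-1}=(H_\delta g_t^j)\circ\psi_t^j$. These functions are bounded and continuous, and $g_t^0=P_tg_t$.

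Fix $j$ and condition on all $\xi_t^i$ with $i\ne j$. The vector $z^j=(z_t^j)_t$ then satisfies $z^j=F(z^j)+\sqrt\delta\,\xi^j$. Here $F$ applies layers $j+1,\dots,m$ to each block, then $\Theta$, then layers $1,\dots,j-1$ to each block, and finally the maps $\psi_t^j$. With the noises fixed, all the blockwise maps are nonexpansive, so $F$ is admissible.

Since $F_t(z^j)=\psi_t^j(z_t^{j-1})$, applying Lemma 2 and removing the conditioning gives

$$E\,\Phi\big[(g_t^{j-1}(z_t^{j-1}))_t\big]\le E\,\Phi\big[(g_t^j(z_t^j))_t\big].$$

Combining these inequalities for $j=1,\dots,m$ proves (4). ∎

**Lemma 4.** *Let $f:\mathbb R^d\to[0,\infty)$ be log-concave and positive on a set of positive measure. Define*

$$P(\theta,dx)=\frac{f(x)\varphi_1(x-\theta)}{H_1f(\theta)}\,dx. \tag{8}$$

*There are $(n^2-n,n^{-2})$-layered kernels $P^n$ such that $P^n(\theta,\cdot)\to P(\theta,\cdot)$ in total variation for every $\theta$.*

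Proof: The function $\log f$ has an affine majorant, so $H_rf$ is finite, positive and smooth for $r>0$. We have

$$-r^{-1}I\le\nabla^2\log H_rf\le0. \tag{9}$$

The upper bound is (F.2). The lower bound holds because $\log H_rf(z)+|z|^2/(2r)$ is the logarithm of a Laplace transform, and so is convex.

Let $n\ge2$, $\delta=n^{-2}$, $m=n^2-n$ and $r_j=1-j\delta$. For $j=1,\dots,m$, define the probability kernels

$$q_j(z,dz')=\frac{H_{r_j}f(z')\varphi_\delta(z'-z)}{H_{r_{j-1}}f(z)}\,dz'.$$

Their composition, started at $\theta$, has density $H_{1/n}f(x)\varphi_{1-1/n}(x-\theta)/H_1f(\theta)$. A log-concave function is continuous almost everywhere. Thus this density converges almost everywhere to the density in (8), and in total variation by Scheffé's lemma.

Differentiating the identity $H_{r_{j-1}}f=H_\delta H_{r_j}f$ shows that $q_j(z,\cdot)$ has mean

$$\psi^j(z)=z+\delta\nabla\log H_{r_{j-1}}f(z)$$

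and covariance $\delta D\psi^j(z)$. By (9), $0\le D\psi^j\le I$. Hence $\psi^j$ is nonexpansive and the covariance is at most $\delta I$. Let $P^n$ be the layered kernel built from these maps.

It remains to compare $q_j(z,\cdot)$ with $N\{\psi^j(z),\delta I\}$. Put $b=\nabla\log H_{r_j}f$. The logarithm of their density ratio has gradient $b(z')-\{\psi^j(z)-z\}/\delta$. Integration by parts shows that the subtracted constant is the mean of $b$ under $q_j(z,\cdot)$. Since $b$ is $r_j^{-1}$-Lipschitz, (F.3) bounds the relative entropy by

$$\frac\delta2\,r_j^{-2}\operatorname{tr}\{\delta D\psi^j(z)\}\le\frac{d\,\delta^2}{2r_j^2}.$$

The sum of these bounds over $j$ is at most $(d/2)\sum_{i\ge n}i^{-2}$, which tends to zero. By the chain rule for relative entropy and Pinsker's inequality, the total variation distance between $P^n(\theta,\cdot)$ and the composition of the $q_j$ tends to zero. ∎

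## B Proofs of Theorems, Corollaries, and Propositions

**Proof of Theorem 1.** Replace $x_k$ by $Q_{kk}^{1/2}x_k$, which preserves both log-concavity and the Rao-Blackwell property. The full conditional of component $k$ is then the kernel (8), with $f$ the transformed $f_k$ and $\theta=\sum_jA_{kj}x_j$.

Fix $X_0$. Write $z^{(l)}$ for the vector of draws in sweep $l$, with $z^{(0)}=X_0$. The parameters used during that sweep form the vector

$$\theta^{(l)}=Lz^{(l)}+L^Tz^{(l-1)}. \tag{10}$$

Thus $\mu_t=P_t\{\Theta_t(Z),\cdot\}$, where $P_t$ has the form (8), $\Theta$ is affine, and $\Theta_t$ depends only on earlier draws. For every finitely supported sequence $(v^{(l)})$, Parseval's identity gives

$$\sum_l|Lv^{(l)}+L^Tv^{(l-1)}|^2\le\gamma^2\sum_l|v^{(l)}|^2.$$

Applying this to the difference of two runs, padded with zeros, shows that $\Theta$ is admissible under (A.2).

Let $g_t$ and $\Phi$ be as in Appendix A. Replace each $P_t$ by the kernel $P_t^n$ from Lemma 4. By Lemma 3, (4) holds for the modified run. Coupling the two runs step by step bounds the total variation distance between their laws by

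$$\sum_{t=1}^ME\,\big\|P_t^n\{\Theta_t(Z),\cdot\}-P_t\{\Theta_t(Z),\cdot\}\big\|_{TV},$$

where the expectation is over the original run. This tends to zero by bounded convergence. Also $P_t^ng_t\to P_tg_t$ pointwise and boundedly. Both sides of (4) therefore converge, and (4) holds for the original run. Integrating over $X_0$ and applying Lemma 1 completes the proof. ∎

**Proof of Corollary 1.** By (2), $\mu_tg_t=E\{g_t(Z'_t)\mid X_0,Z\}$ for all $t$. Conditional Jensen's inequality and the equality in law of $Z'$ and $Z$ give (a).

For (b), let $\hat\nu$ be the mixture of full conditionals, and let $\hat\nu'$ be the empirical distribution computed from $Z'$. For each $j$,

$$\hat\nu g_j-c_j=E(\hat\nu'g_j-c_j\mid X_0,Z)\le E\{D(\hat\nu')\mid X_0,Z\}.$$

Take the supremum over $j$ and then expectations. ∎

**Proof of Corollary 2.** With two components, update $t-j+1$ overwrites every part of $X_{t-j}$ except $Z_{t-j}$, without using the overwritten value. Since $j\ge1$, it follows that $E\{g(X_t)\mid X_{t-j}\}=h_t(Z_{t-j})$ for a bounded function $h_t$. The Markov property gives $\mu_{t-j}h_t=E\{g(X_t)\mid X_{t-j-1}\}$. Now apply (4). ∎

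**Proof of Theorem 2.** In both parts, sufficiency follows from Theorem 1.

(a) Center $\pi$, use the coordinates from the proof of Theorem 1, and fix $X_0$. Then $Z=\Theta(Z)+\xi$, where $\xi$ is standard normal and $\Theta(z)=Bz+b$ is the vector of conditional means. Put $J=(I-B)^{-1}$. We have

$$\operatorname{Cov}Z-\operatorname{Cov}\Theta(Z)=JJ^T-(J-I)(J-I)^T=J+J^T-I=J^T(I-B^TB)J.$$

By (4), with linear integrands and quadratic losses, this matrix is positive semidefinite. Hence $\|B\|\le1$ for every run length.

Apply $B$ to the complex sequence $z^{(l)}=e^{-il\omega}v$, $l=1,\dots,N$. By (10),

$$(N-1)|(L+e^{i\omega}L^T)v|^2\le N|v|^2.$$

Letting $N\to\infty$ gives $\gamma\le1$.

(b) Fix $y\in\mathbb R^d$ and a unit vector $e$. Start with auxiliary variable $Y_1=y$, and denote the next three draws by $U_1,Y_2,U_2$. Let $m(\cdot)$ be the conditional mean of $x$ given the auxiliary variable. Put

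$$S=e\cdot(U_2-U_1),\qquad R=e\cdot\{m(Y_2)-m(Y_1)\},\qquad \varepsilon_i=e\cdot\{U_i-m(Y_i)\}.$$

The Rao-Blackwell property requires $\operatorname{Var}S\ge\operatorname{Var}R$.

Take $h$ small enough that $h\|\nabla^2V\|\le1/2$ everywhere. For polynomial $w$, integration by parts in the conditional law of $U_i$ gives

$$E\big[\{e\cdot(U_i-Y_i)+h\,\partial_eV(U_i)\}w(U_i)\mid Y_i\big]=h\,E\{\partial_ew(U_i)\mid Y_i\}. \tag{11}$$

Write $b_{ij}=E\{\varepsilon_i\,\partial_eV(U_j)\}$. Constant and linear choices of $w$ yield

$$e\cdot m(Y_i)=e\cdot Y_i-hE\{\partial_eV(U_i)\mid Y_i\},\qquad E\varepsilon_i^2=h-hb_{ii}.$$

Since $Y_2-U_1$ is independent of $U_1$, the first identity gives $E(\varepsilon_1R)=E\varepsilon_1^2-hb_{12}$. Also $S=R+\varepsilon_2-\varepsilon_1$, and $\varepsilon_2$ is uncorrelated with $R$ and $\varepsilon_1$. Therefore

$$\operatorname{Var}S-\operatorname{Var}R=E\varepsilon_2^2+E\varepsilon_1^2-2E(\varepsilon_1R)=h(b_{11}-b_{22}+2b_{12}). \tag{12}$$

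As $h\to0$, the density of $h^{-1/2}(U_1-y,\,Y_2-U_1,\,U_2-Y_2)$ converges pointwise to that of three independent standard normal vectors $(\xi_1,\xi_2,\xi_3)$.

The fourth moments of these rescaled increments stay bounded. To see this, apply (11) in each coordinate direction to the corresponding coordinate of $(u-Y_i)|u-Y_i|^2$, and sum. The Hessian bound and Young's inequality then give

$$E(|U_i-Y_i|^4\mid Y_i)\le C\{h^2+h^4|\nabla V(Y_i)|^4\},$$

with $C$ depending only on $d$. This suffices because $\nabla V$ grows at most linearly.

Since $E\varepsilon_i=0$, we may replace $\partial_eV(U_j)$ by $\partial_eV(U_j)-\partial_eV(y)$ in $b_{ij}$. After division by $\sqrt h$, these two differences and $\varepsilon_1,\varepsilon_2$ converge jointly in law to

$$e^T\nabla^2V(y)\xi_1,\quad e^T\nabla^2V(y)(\xi_1+\xi_2+\xi_3),\quad e\cdot\xi_1,\quad e\cdot\xi_3.$$

By uniform integrability, $b_{ij}/h\to e^T\nabla^2V(y)e$ whenever $i\le j$. The right side of (12) is thus $2h^2e^T\nabla^2V(y)e+o(h^2)$. It is nonnegative, and $y$ and $e$ were arbitrary, so $V$ is convex. ∎

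**Proof of Theorem 3.** (a) Center $g$, and put $s=\|S_N\|_p$. Write the stationary path as $Y_1,U_1,\dots,Y_N,U_N,Y_{N+1}$, where the $Y_n$ are values of the second component. Let $T$ denote conditional expectation given the second component, and let $P$ be the transition operator of the reversible chain $(U_n)$. Then $P$ is $T$ followed by conditional expectation given the first component, and $R_N=\sum_nTg(Y_n)$.

We use an averaged approximate solution of the Poisson equation, as in Wu and Woodroofe (2004). Define

$$h_m=\sum_{j=0}^{m-1}P^jg,\qquad h=N^{-1}\sum_{m=1}^Nh_m,\qquad r=N^{-1}Ph_N,$$

with $h_0=0$. Then $h-Ph=g-r$. Reversibility gives

$$E(S_N\mid U_n)=(h_n+h_{N-n+1}-g)(U_n),\qquad E(S_N\mid Y_n)=T(h_{n-1}+h_{N-n+1})(Y_n).$$

Each of these functions has $L^p(\pi)$ norm at most $s$. The first identity with $n=1$ gives $\|r\|_p\le s/N$. Averaging the first function over $n\le N$ gives $\|2h-g\|_p\le s$. Summing the second over $n\le N+1$ gives $2N\|Th\|_p\le(N+1)s$. In particular, $\|Th\|_p\le s$.

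Set $u_n=h(U_n)-Th(Y_n)$ and $v_n=Th(Y_{n+1})-Ph(U_n)$. The sequence $u_1,v_1,u_2,v_2,\dots$ consists of martingale differences, and

$$\sum_{n=1}^N(u_n+v_n)=S_N-\sum_{n=1}^Nr(U_n)+Th(Y_{N+1})-Th(Y_1).$$

The right side has norm at most $4s$. By (F.4), $[u]_p\le4c_ps$.

We now condition backward in time. Since $(U_n,Y_n)\sim\pi$, the Markov property gives

$$E(u_n\mid U_n,Y_{n+1},\dots,Y_{N+1})=(h-Ph)(U_n)=(g-r)(U_n).$$

These $\sigma$-fields decrease with $n$. By (F.4) and the bound on $r$,

$$[(g(U_n))_n]_p\le(4c_p^2+1)s.$$

Finally, $Tg(Y_n)$ is the conditional expectation of $g(U_n)$ given the past. Hence $S_N-R_N$ is a sum of martingale differences. Using both parts of (F.4),

$$\|S_N-R_N\|_p\le c_p(1+c_p)(4c_p^2+1)s,$$

which proves (a).

(c) Give the states $(0,a),(1,a),(1,b),(2,b)$ masses proportional to $\epsilon^2,\epsilon^2,\epsilon,1$. Let $g$ be the indicator that the first component equals $1$, so that $\pi g\le2\epsilon<1/4$.

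The event that $Y_1=a$ and $U_1=\dots=U_{N-1}=0$ has probability at least $\epsilon^22^{-N}$. On this event every $Y_n$ with $n\le N$ equals $a$, so $R_N=N/2$. This gives the first inequality.

Call the transitions $1\to a$ and $b\to1$ rare. At every step, a rare transition has conditional probability at most $\epsilon$. Between two successive visits to $1$, at least one rare transition occurs. Thus

$$P(S_N\ge j+1)\le\binom{2N}{j}\epsilon^j. \tag{13}$$

An error of at least $1/4$ in the empirical average forces $S_N\ge N/4$. Taking $j=\lceil N/4\rceil-1$ gives the second inequality.

(b) In the same example, take $N=\lceil p\rceil$ and $\epsilon=e^{-3N}$. By (13), $P(S_N\ge j+1)\le e^{-2pj}$. Hence $ES_N^p\le\sum_{j\ge0}(j+1)^pe^{-2pj}\le2$, and $\|S_N-N\pi g\|_p\le3$. On the other hand,

$$\|R_N-N\pi g\|_p\ge(N/4)(\epsilon^22^{-N})^{1/p}\ge e^{-14}p/4. \qquad ∎$$

**Proof of Theorem 4.** We construct a signed kernel that meets the requirements of Definition 1, and then show that it is positive. The two inductions below follow the method of Dobrushin (1996); see also Scott and Sokal (2005).

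Fix $X_0$. Let $I$ index the single-site draws in the run, and write the run as $s\in\{-1,1\}^I$. Let $m_i(s)$ be the conditional mean of draw $i$. Then $|m_i|\le\delta:=\Delta|\eta|$, and we assume $\delta\le1/2$. The law of the run is

$$p(s)=\prod_i\{1+s_im_i(s)\}/2.$$

Let $N(i)$ consist of $i$ and the draws on which $m_i$ depends. Then $|N(i)|\le\Delta+1$. Because the sweep is deterministic, each draw also belongs to at most $\Delta+1$ of the sets $N(i)$.

*The signed kernel.* Consider real polynomials in commuting variables $(u_i)_{i\in I}$ subject to $u_i^2=0$. Write $u^S=\prod_{i\in S}u_i$, and use the submultiplicative norm $\|\sum_Sa_Su^S\|=\sum_S4^{|S|}|a_S|$. Signed measures $q$ on $\{-1,1\}^I$ correspond bijectively to such polynomials through

$$\hat q=\sum_sq(s)\prod_i(1+u_is_i).$$

Put $e(s)=\prod_i\{1+u_im_i(s)\}$, $a=\hat p$ and $b=\sum_sp(s)e(s)$. Both $a$ and $b$ have constant term one, so they are invertible. Let $D=a/b=\sum_SD_Su^S$, and let $q(\cdot\mid s)$ be the signed measure corresponding to $e(s)D$.

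Averaging over $s$ gives $\sum_sp(s)q(\cdot\mid s)=p$. Now set to zero all variables except those belonging to update $t$. The spins in that update are conditionally independent given the past, so $a$ and $b$ become equal and $D$ becomes one. Hence the marginal of $q(\cdot\mid s)$ on update $t$ is $\mu_t$. It remains to prove that $q\ge0$.

*A local bound on $D$.* Each $c\in\{a,b\}$ has the form

$$c=\sum_s\prod_iw_i(s_i)\prod_i\{1+\varepsilon_i(s)\}.$$

For $a$, take $w_i=(1+u_is_i)/2$ and $\varepsilon_i=s_im_i$. For $b$, take $w_i=1/2$ and $1+\varepsilon_i=(1+s_im_i)(1+u_im_i)$. In both cases $\sum_{s_i}w_i=1$, $\sum_{s_i}\|w_i\|\le5$ and $\|\varepsilon_i\|\le9\delta$. Also, $\varepsilon_i$ depends only on spins in $N(i)$.

Let $c_\Lambda$ be the same sum with the second product restricted to $i\in\Lambda$. Call $i$ and $i'$ adjacent if $N(i)$ meets $N(i')$. Each index is adjacent to at most $\ell=(\Delta+1)^2$ indices, including itself. Expanding the product and isolating the connected component containing $i\in\Lambda$ gives

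$$c_\Lambda=c_{\Lambda\setminus i}+\sum_\Gamma\omega_\Gamma\,c_{\Lambda\setminus\Gamma^+}.$$

Here $\Gamma$ ranges over connected subsets of $\Lambda$ containing $i$, and $\Gamma^+$ is the set of indices adjacent to $\Gamma$. The weights $\omega_\Gamma=\sum_s\prod_jw_j\prod_{j\in\Gamma}\varepsilon_j$ have norm at most $(9\delta\,5^{\Delta+1})^{|\Gamma|}$. There are at most $\ell^{2n}$ such sets of size $n$.

Take $\delta$ small enough that

$$\tau:=\sum_{n\ge1}(9\delta\,5^{\Delta+1}2^\ell\ell^2)^n\le1/2.$$

Induction on $|\Lambda|$, starting from $c_\emptyset=1$, shows that $c_\Lambda$ is invertible and $\|c_\Lambda/c_{\Lambda\setminus i}-1\|\le\tau$. Indeed, the induction hypothesis gives $\|c_{\Lambda\setminus\Gamma^+}/c_{\Lambda\setminus i}\|\le2^{\ell|\Gamma|}$, and the claim follows by summing over $\Gamma$.

Fix $j\in I$, and let a superscript $j$ mean that $u_j$ is set to zero. For $\Lambda=\{i:j\notin N(i)\}$, the polynomial $c_\Lambda$ does not involve $u_j$. We have $c=c_\Lambda v$ with $\|v-1\|\le(1+\tau)^{\Delta+1}-1$, and the same bound holds for $v^j$. Therefore $c/c^j=v/v^j$ tends to one as $\delta\to0$, at a rate depending only on $\Delta$.

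Applying this to both $a$ and $b$, for $\delta$ below a threshold depending only on $\Delta$ we obtain

$$D=D^j\Big(1+\sum_{S\ni j}\kappa_{j,S}u^S\Big),\qquad\sum_{S\ni j}4^{|S|}|\kappa_{j,S}|\le1. \tag{14}$$

Only sets containing $j$ occur, since $D/D^j$ becomes one when $u_j=0$.

*Positivity.* Inverting the correspondence between measures and polynomials gives

$$q(s'\mid s)=V_I\prod_i\frac{1+s'_im_i(s)}2,\qquad V_\Lambda=\sum_{S\subseteq\Lambda}D_S\prod_{i\in S}y_i,$$

where $y_i=s'_i/\{1+s'_im_i(s)\}$ and $|y_i|\le2$. By (14), for $j\in\Lambda$,

$$V_\Lambda=V_{\Lambda\setminus j}+\sum_{j\in S\subseteq\Lambda}\kappa_{j,S}\Big(\prod_{i\in S}y_i\Big)V_{\Lambda\setminus S}.$$

Starting from $V_\emptyset=1$, we show by induction that $V_\Lambda\ge V_{\Lambda\setminus j}/2>0$. The induction hypothesis gives $0<V_{\Lambda\setminus S}\le2^{|S|-1}V_{\Lambda\setminus j}$. By (14), the last sum then has absolute value at most $V_{\Lambda\setminus j}/2$, as required.

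Thus $q(\cdot\mid s)$ is a probability measure. Drawing $Z'$ from it, for the realized $X_0$ and run, proves the theorem. ∎

**Proof of Proposition 1.** For $0\le c\le1$, convexity and Corollary 1 give

$$E\phi\{(1-c)S_N+cR_N\}\le(1-c)E\phi(S_N)+cE\phi(R_N)\le E\phi(S_N).$$

For $c>1$, fix $X_0$ and take $N=1$. Since $\mu_1$ has a density, there is an indicator $g$ of the first component with $0<\mu_1g<(c-1)/c$. The estimator (5) is negative when $g(Z_1)=1$, whereas $S_1$ is never negative. The comparison therefore fails for the convex function $x\mapsto\max(-x,0)$ of the estimate. ∎

**Proof of Proposition 2.** Let $Z_{-1}$ and $Z_0$ be the two initial components. Then $(Z_t)_{t\ge-1}$ is a stationary, reversible Gaussian autoregression, and $X_t$ has components $Z_{t-1}$ and $Z_t$ in some order.

The first sum in the proposition is the sum of the squared standardized forward innovations plus the sum of the squared standardized backward innovations. Each of these two sums has the $\chi^2_M$ distribution. By the Cauchy-Schwarz inequality, the first expectation is finite for $\lambda<1/4$.

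Direct calculation gives $E\{g(X_{t+1})\mid X_t\}=1+\rho^2+(1-\rho^2)Z_t^2$. Testing on a constant vector shows that the largest eigenvalue of the covariance matrix of $(Z_0,\dots,Z_{M-1})$ is at least $(1+\rho)/(1-\rho)-o(1)$. The second expectation is therefore infinite for all large $M$ whenever $2\lambda(1+\rho)^2>1$. Since $(1+\rho)^2>2$, some $\lambda<1/4$ satisfies this inequality. ∎
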